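# Exact and Rate-optimal MCMC for Doubly-intractable Graphical Models with a Fixed Number of Draws from the Independence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy sampler of Chen, Chakraborty and Bhadra estimates each intractable normalizing constant of a graphical model from $N$ draws of the underlying independence model. They prove that its law after $t$ steps is within $K/\sqrt N$ of that of the ideal Metropolis–Hastings chain. We construct a sampler that uses fewer than $3N$ such draws per iteration and needs neither a pilot run nor a known bound on the weights. Under their hypotheses, it is exactly reversible with respect to the posterior once $N$ passes an explicit threshold. Its error is at most $K\rho^t/\sqrt N$ with $\rho<1$, and at most $K\rho^t/N$ for Ising models with log-concave priors and random-walk proposals. If the weights have only $k$ moments and there are $n$ observations, its bias is $O(n^kN^{1-k})$, and we prove a matching lower bound. We also determine the bias of the original noisy sampler. It is $O(1/(N\sqrt\gamma))$, where $\gamma$ is the spectral gap of the ideal chain, and both exponents are sharp.

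## 1 INTRODUCTION

A pairwise exponential family graphical model (PEGM) on $p$ variables has density $p_\theta(x)=f(x;\theta)/z(\theta)$, where $\theta$ is a symmetric matrix and
$$f(x;\theta)=\exp\Big\{\sum_i\theta_{ii}T(x_i)+\sum_{i\ne j}\theta_{ij}T(x_i,x_j)\Big\}.$$
The Ising model, with $x_i\in\{0,1\}$, $T(x_i)=x_i$ and $T(x_i,x_j)=x_ix_j$, is the standard example. Given observations $x_1,\dots,x_n$ and a prior $\pi_0$, write $\pi$ for the posterior. A Metropolis–Hastings (M–H) chain with proposal $q$ accepts a move with probability $a(\theta,\theta')=\min\{1,R(\theta,\theta')\}$, where
$$R(\theta,\theta')=R_0(\theta,\theta')\frac{z(\theta)^n}{z(\theta')^n},\qquad R_0(\theta,\theta')=\frac{\pi_0(\theta')q(\theta\mid\theta')\prod_l f(x_l;\theta')}{\pi_0(\theta)q(\theta'\mid\theta)\prod_l f(x_l;\theta)}.$$
Its kernel $P$ cannot be simulated directly, because $z(\theta)$ is intractable.

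Chen, Chakraborty and Bhadra (2026), henceforth CCB, exploit the *independence model* $p_\phi$, with $\phi=\mathrm{diag}(\theta)$, which is easy to sample and to normalize. Their noisy kernel $\hat P_N$ replaces $z(\theta)$ and $z(\theta')$ by importance sampling estimates, each based on $N$ draws. For a bounded parameter space and bounded support, their Theorem 2 gives
$$\sup_{\theta}\|\hat P_N^t(\theta,\cdot)-P^t(\theta,\cdot)\|\le K/\sqrt N\qquad\text{for all }t.\tag{1.1}$$
This bound does not decrease as the chain is run for longer. We ask how small the error can be when the number of draws per iteration is fixed in advance.

### 1.1 Related Works

**Exact MCMC methods:** The auxiliary variable method (Møller et al., 2006) and the exchange algorithm (Murray et al., 2006) need exact draws from $p_\theta$. So do the averaged versions of Andrieu et al. (2018). Rejection sampling supplies such draws (Benson and Friel, 2021), but it needs a known envelope and has unbounded running time. Bernoulli factory methods (Vats et al., 2022) also use known bounds and have random cost. The pseudo-marginal samplers of Lyne et al. (2015) and CCB use randomly truncated series, whose cost is random and whose value can be negative.

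**Approximate MCMC methods:** Bounds like (1.1) follow from perturbation theory (Mitrophanov, 2005; Alquier et al., 2016). Medina-Aguayo et al. (2020) obtain the rate $N^{-1/2}$ under geometric ergodicity. Nicholls et al. (2012) argue, through a normal approximation and a coupling with the penalty method of Ceperley and Dewing (1999), that plug-in rules have bias $O(1/N)$. That exponent is therefore theirs. For the plug-in rule we add a nonasymptotic proof under finite variance, the dependence on the spectral gap, and lower bounds. Square-root dependence on the convergence rate has been established for certain perturbed Gibbs samplers by Lin et al. (2023, 2026).

**Approximate sampling:** Block and Polyanskiy (2023) find the optimal error in producing one draw from $N$ proposals; see also Flamich and Wells (2024). The uniform race of Shin et al. (2026) does this without tuning, and its output is exact on an event defined through the weight bound. Our selection step is a closely related rule for $n$ draws. Its keys are those of sequential Poisson and priority sampling (Ohlsson, 1998; Duffield et al., 2007).

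### 1.2 Key Intuition Behind the Current Work

The proof of (1.1) asks each acceptance probability to be accurate. Invariance asks only that the probability flows between $\theta$ and $\theta'$ agree, so errors that are symmetric in the two points cause no bias.

We arrange for the errors to be symmetric. From $N$ draws we select $n$, and a check computed from the same draws certifies, for large $N$, that the selected points are exact draws from $p_{\theta'}$. The check can fail, with a probability that depends on $\theta'$. We therefore run it at $\theta$ as well, and move only if both checks pass. The selected points then enter an exact exchange step, in which further draws from the independence model reduce the noise.

Related devices are interruptible sampling (Fill, 1998) and the symmetric early rejection of Vats et al. (2022). The ratio estimator in the exchange step is that of Lahiri (1951) and Midzuno (1952).

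### 1.3 Summary of Our Contributions

1. Under the hypotheses of (1.1), we give a sampler with a fixed budget and zero bias. The right side of (1.1) becomes $K\rho^t/\sqrt N$, or $K\rho^t/N$ when the M–H ratio does not concentrate at one (Theorem 1 and Corollary 1).
2. For unbounded weights with $k$ moments, the same sampler has bias $O(n^kN^{1-k})$, without knowledge of $k$.
3. This rate is optimal among uniformly mixing samplers that learn the normalizing constant only by simulation (Theorem 2).
4. For the unmodified sampler of CCB, we prove bias bounds that are sharp in $N$ and in the spectral gap (Theorem 3 and Proposition 3).

## 2 BACKGROUND

### 2.1 Importance Weights

Let $\Theta$ be the set on which $\pi>0$. Proposals outside $\Theta$ are rejected. Put
$$w_\theta(y)=\frac{f(y;\theta)}{f(y;\phi)},\qquad \mu(\theta)=\frac{z(\theta)}{z(\phi)},\qquad W_\theta=\frac{w_\theta(Y)}{\mu(\theta)},\quad Y\sim p_\phi,$$
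so that $\mathbb EW_\theta=1$. Define
$$\kappa_k=\sup_\theta\mathbb EW_\theta^k,\qquad \kappa=\kappa_2,\qquad \Omega=\sup_\theta\frac{\sup_y w_\theta(y)}{\inf_y w_\theta(y)}.$$
Then $1\le\kappa\le\Omega$. We assume $\kappa<\infty$ throughout, but allow $\Omega=\infty$.

### 2.2 Ergodicity and Error

For a signed measure $\nu$ of total mass zero, $\|\nu\|$ is half the total mass of $|\nu|$. The *mixing time* of a kernel is the least $t$ for which its $t$-step laws from any two starting points are within $1/4$. We write $\tau$ for the mixing time of $P$, which is finite exactly when $P$ is uniformly ergodic. For another kernel $P_*$, set
$$D_t(P_*)=\sup_\theta\|P_*^t(\theta,\cdot)-P^t(\theta,\cdot)\|.$$
The *bias* of a chain is the distance between $\pi$ and its stationary law of $\theta$.

Write $F=\pi(\theta)q(\theta'\mid\theta)$, $F'=\pi(\theta')q(\theta\mid\theta')$ and $F_\wedge=\min\{F,F'\}$. The spectral gap $\gamma$ is the largest number in $[0,1]$ such that
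$$\iint F_\wedge\,\{h(\theta')-h(\theta)\}^2\,d\theta\,d\theta'\ge2\gamma\,\mathrm{var}_\pi(h)\qquad\text{for all }h\in L^2(\pi).$$
It is positive when $\tau<\infty$.

Some results use one of the following conditions.

**(B)** $\Theta$ lies in a box $\{|\theta_{ij}|\le B\}$, the sufficient statistics are bounded, and $\tau<\infty$.

**(T)** For some $H<\infty$, $\int \mathbf 1\{|\log R(\theta,\theta')|\le s\}\,q(\theta'\mid\theta)\,d\theta'\le Hs$ for all $\theta\in\Theta$ and $s>0$.

Condition (B) is the setting of CCB's Theorem 2, whose first assertion is $\tau<\infty$. It implies $\Omega<\infty$. Condition (T) says that near ties in the M–H ratio are rare. Constants $K$ may depend on the problem, including $n$, but not on $N$, $t$, $\theta$ or $\theta'$. All proofs are in Supplementary Section S.1.

## 3 EXACT MCMC WITH A FIXED BUDGET

### 3.1 Selecting the Auxiliary Data

The procedure $\mathrm{Select}(\theta)$ draws $y_1,\dots,y_N\sim p_\phi$ and $U_1,\dots,U_N\sim\mathrm{Uniform}(0,1)$, all independently. It forms the *keys* $u_i=U_i/w_\theta(y_i)$, with order statistics $u_{(1)}<\dots<u_{(N)}$, and returns the $n$ points with the smallest keys. It *passes* if
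$$\ell\,u_{(n)}\le u_{(N)},\qquad \ell=\frac{N}{32(n+\log N)}.\tag{3.1}$$
Let $\nu_\theta$ be the law of the returned points restricted to the event of passing, and let $s(\theta)$ be its total mass. The selection error is
$$\zeta_N=\sup_\theta\|\nu_\theta-s(\theta)\,p_\theta^{\otimes n}\|.$$

**Proposition 1.** *Suppose $N\ge8\kappa(n+\log N)$. Then $s(\theta)\ge1-1/N$ for all $\theta$. Moreover:*

1. *If $N\ge32\,\Omega\,(n+\log N)$, then $\zeta_N=0$.*
2. *If $W_\theta\le L$ for all $\theta$ and $N\ge4nL$, then $\zeta_N\le e^{-N/(16L)}$.*
3. *For every real $k\ge2$, $\zeta_N\le c_k\kappa_k\,n^kN^{1-k}$, where $c_k$ depends only on $k$.*

### 3.2 The Balanced Sampler

---

**Algorithm 1: Balanced sampler**

**Input:** current state $\theta$, proposal $\theta'\sim q(\cdot\mid\theta)$, data, $N$. **Output:** next state.

1. Run $\mathrm{Select}(\theta)$ and $\mathrm{Select}(\theta')$ independently. Return $\theta$ unless both pass.
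2. Let $y_{11},\dots,y_{n1}$ be the points returned at $\theta'$. Set $m=\lceil N/n\rceil$ and $g=(p_\phi+p_{\phi'})/2$, where $\phi'=\mathrm{diag}(\theta')$.
3. Draw $y_{li}\sim g$ independently, for $1\le l\le n$ and $2\le i\le m$.
4. Compute
$$\check R=R_0(\theta,\theta')\prod_{l=1}^n\frac{\sum_{i=1}^m f(y_{li};\theta)/g(y_{li})}{\sum_{i=1}^m f(y_{li};\theta')/g(y_{li})}.$$
5. Return $\theta'$ with probability $\min\{1,\check R\}$, and $\theta$ otherwise.

---

An iteration uses at most $2N+n(m-1)<3N$ draws from independence models, and they can all be generated in one batch. The noisy sampler uses $2N$. Write $\check P_N$ for the kernel of Algorithm 1 and $\check a(\theta,\theta')$ for its overall acceptance probability.

We measure the size of a move by
$$\Delta(\theta,\theta')=\min\Big\{1,\ \sup_y\log\frac{f(y;\theta')}{f(y;\theta)}-\inf_y\log\frac{f(y;\theta')}{f(y;\theta)}\Big\},$$
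and set $\bar\Delta=\sup_\theta\int\Delta(\theta,\theta')q(\theta'\mid\theta)\,d\theta'\le1$. Our main result is the following.

**Theorem 1.** *Suppose $N\ge8\kappa(n+\log N)$, and let $\epsilon_N=4n\bar\Delta\sqrt{\kappa/N}+2/N+\zeta_N$.*

1. *If $N\ge32\,\Omega\,(n+\log N)$, then $\check P_N$ is reversible with respect to $\pi$, and*
$$\Big(1-\frac2N-4n\Delta(\theta,\theta')\sqrt{\frac\kappa N}\Big)\,a(\theta,\theta')\le\check a(\theta,\theta')\le a(\theta,\theta').\tag{3.2}$$
2. *Whether or not $\Omega$ is finite, if $8\tau\epsilon_N\le1$, then $\check P_N$ has mixing time at most $2\tau$, and*
$$D_t(\check P_N)\le8\tau\epsilon_N\,2^{-\lfloor t/\tau\rfloor}+2\tau\zeta_N.$$
*Its bias is at most $2\tau\zeta_N$, and hence at most $2c_k\tau\kappa_k\,n^kN^{1-k}$ for every $k\ge2$.*

Specializing to the setting of (1.1) gives the next statement.

**Corollary 1.** *Assume (B), and let $\rho=2^{-1/\tau}$. For all sufficiently large $N$, $\check P_N$ is uniformly ergodic with invariant law exactly $\pi$, and*
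$$D_t(\check P_N)\le K\rho^t/\sqrt N\qquad\text{for all }t.$$
*If (T) also holds, then $D_t(\check P_N)\le K\rho^t/N$.*

Condition (T) holds for the Laplace prior and the Gaussian random walk used by CCB, once the prior is restricted to the box.

**Proposition 2.** *Consider an Ising model with $p\ge2$ and $\Theta$ equal to the box. If the prior is log-concave and $q$ is symmetric and bounded, then (T) holds.*

Part 1 of Theorem 1 needs no ergodicity assumption. For the Ising model, $\Delta\le\sum_{i,j}|\theta_{ij}-\theta'_{ij}|$. If all proposed moves satisfy $\Delta\le c/\sqrt n$, which is the usual posterior scale, then (3.2) shows that $\check P_N$ has spectral gap at least $(1-2/N-4c\sqrt{\kappa n/N})\gamma$. A budget linear in $n$ thus gives exactness and any fixed fraction less than one of the ideal gap.

Sometimes a bound $\bar w(\theta)\ge\sup_yw_\theta(y)$ is known, such as $\exp\{\sum_{i\ne j}\max(\theta_{ij},0)\}$ for the Ising model. One may then replace (3.1) by $\bar w(\theta)u_{(n)}\le1$. The same proof gives reversibility for every $N\ge n$, on any parameter space.

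### 3.3 Optimality

A lower bound must restrict access to the model, since $z(\theta)$ can in principle be computed by summation. Consider problems in which all $\theta\in\Theta$ share a diagonal $\phi$, and identify $\theta$ with its off-diagonal part.

A *simulation-based sampler with budget $N$* is a Markov chain, possibly with auxiliary coordinates besides $\theta$, whose transition is a randomized function of its state and of $N$ independent draws from $p_\phi$. The function may depend on the prior, the data and the weights $w_\theta(\cdot)$, but not on $\phi$. The noisy sampler and Algorithm 1 are of this type.

**Theorem 2.** *Let $k\ge2$, $N\ge n$ and $\tau_0\ge1$. There are two Ising problems that differ only in $\phi$, each with $\kappa_k\le2$, $\Omega\le55\tau_0N/n$ and $\tau=1$, for which the following holds. Every simulation-based sampler with budget $N$ and mixing time at most $\tau_0$ on both problems has, on one of them, bias at least*
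$$c_k'\min\{1,\ n^k(\tau_0N)^{1-k}\}.$$
*Here $c_k'>0$ depends only on $k$.*

On problems with $\kappa_k\le2$ and $\tau=1$, Theorem 1 applies once $N\ge C_kn^2$, for a suitable constant $C_k$, and gives mixing time at most $2$. In this range the minimax bias of simulation-based samplers with mixing time at most $2$ is therefore of order $n^kN^{1-k}$. Algorithm 1 attains this order for all $k$ at once.

Theorem 2 also shows that exactness on all problems with $\tau=1$ and $\Omega\le\Omega_0$ requires $N>n\Omega_0/(55\tau_0)$. The term $n\Omega$ in the threshold of Theorem 1 thus cannot be removed.

## 4 THE NOISY SAMPLER REVISITED

We now return to the sampler of CCB. Let $A_\theta$ and $A_{\theta'}$ be independent averages of $N$ copies of $W_\theta$ and $W_{\theta'}$. The kernel $\hat P_N$ accepts with probability
$$\hat a(\theta,\theta')=\mathbb E\min\{1,Re^\xi\},\qquad \xi=n\log(A_\theta/A_{\theta'}).$$
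Put $\delta_N=n\sqrt{(\kappa-1)/N}$ and $\beta_N=\sup_{\theta,\theta'}\mathbb Ee^\xi-1$. The first quantity measures the spread of the estimated ratio, and the second its relative bias.

**Theorem 3.**

1. *If $24\tau\delta_N\le1$, then $\hat P_N$ has mixing time at most $2\tau$ and bias at most $16\tau\delta_N^2$, and*
$$D_t(\hat P_N)\le24\tau\delta_N\,2^{-\lfloor t/\tau\rfloor}+16\tau\delta_N^2.$$
2. *If $\gamma>0$ and $\beta_N\le\sqrt\gamma/4$, then $\hat P_N$ has an invariant law $\hat\pi_N$, unique if $\tau<\infty$, with*
$$\|\hat\pi_N-\pi\|\le\beta_N/\sqrt\gamma.$$
*If $N\ge n^2\kappa+16n\Omega(1+\log\Omega)$, then $\beta_N\le Cn^2\kappa/N$ for an absolute constant $C$.*
3. *Under (B) and (T), $\sup_tD_t(\hat P_N)\le K/N$.*

Part 1 needs neither bounded support nor bounded $\Theta$. Condition (T) cannot be dropped from part 3. If $q(\cdot\mid\theta)=\pi$ in an Ising model, then $P$ never rejects, whereas the central limit theorem shows that $\hat P_N$ rejects with probability of order $N^{-1/2}$.

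Both exponents in the bound $O(1/(N\sqrt\gamma))$ of part 2 are attained.

**Proposition 3.** *Consider an Ising model with $p\ge2$, $\Theta$ equal to the box, $q$ symmetric and $\tau<\infty$.*

1. *If $\pi$ is not uniform, then $\liminf_{N\to\infty}N\|\hat\pi_N-\pi\|>0$.*
2. *Suppose $\pi$ is positive and $C^2$ on the box, and does not attain its maximum on the boundary. Let $q(\cdot\mid\theta)$ be uniform on the ball of radius $s$ about $\theta$, and let $\gamma_s$ be the resulting gap. There is $c>0$ such that $\liminf_{N\to\infty} N\|\hat\pi_N-\pi\|\ge c/\sqrt{\gamma_s}$ for all small $s$.*

## 5 CONCLUSIONS

In the setting of CCB's Theorem 2, a fixed number of draws from the independence model suffices for exact posterior sampling. The error $N^{-1/2}$ is transient. The persistent error is of order $1/N$ for the noisy sampler, and it is zero for the balanced sampler once $N$ passes its threshold. With unbounded weights, the optimal bias is governed by their moments.

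The constants $\kappa$ and $\Omega$ can grow exponentially with $p$, as can the constant in (1.1), so these results do not remove the cost of importance sampling in high dimensions. The lower bound applies only to simulation-based samplers. We have not compared the algorithms numerically.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Two Lemmas

The Dobrushin coefficient of a kernel is the supremum of the distances between two of its rows. It is submultiplicative, and it bounds the factor by which the kernel contracts measures of mass zero.

Suppose a kernel $P_1$ has mixing time at most $\tau_0$, and each row of $P_2$ is within $\epsilon$ of the corresponding row of $P_1$. The identity $P_2^t-P_1^t=\sum_{j<t}P_2^{t-1-j}(P_2-P_1)P_1^j$ gives the standard bound
$$\|P_2^t(x,\cdot)-P_1^t(x,\cdot)\|\le\epsilon\sum_{j\ge0}4^{-\lfloor j/\tau_0\rfloor}\le\tfrac43\tau_0\epsilon,\tag{S.1}$$
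where $\tau_0$ may be taken to be an integer.

The first lemma separates the error in the acceptance probability from the error in detailed balance.

**Lemma S.1.** *Let $P_b$ propose from $q$ and accept with probability $b(\theta,\theta')$. Suppose*
$$\sup_\theta\int|b-a|\,q(\theta'\mid\theta)\,d\theta'\le\epsilon\le\frac1{8\tau},\qquad |F\,b(\theta,\theta')-F'\,b(\theta',\theta)|\le\eta\,(F+F').$$
*Then $P_b$ has mixing time at most $2\tau$ and bias at most $2\tau\eta$, and $D_t(P_b)\le8\tau\epsilon\,2^{-\lfloor t/\tau\rfloor}+2\tau\eta$.*

*Proof.* Corresponding rows of $P_b$ and $P$ are within $\epsilon$. The Dobrushin coefficient of $P_b^\tau$ is therefore at most $1/4+2\tau\epsilon\le1/2$. This gives the mixing time and a unique invariant law. It also shows that $P_b^j$ contracts by $2^{-\lfloor j/\tau\rfloor}$, and these factors sum to $2\tau$.

The measure $\pi P_b-\pi$ has density $\int\{Fb(\theta,\theta')-F'b(\theta',\theta)\}\,d\theta$ at $\theta'$, so its norm is at most $\eta$. Telescoping gives $\|\pi P_b^t-\pi\|\le2\tau\eta$. Letting $t\to\infty$ bounds the bias.

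Next, $P_b^t-P^t=\sum_{j<t}P^j(P_b-P)P_b^{t-1-j}$. Write $P^j(\theta,\cdot)=\pi+\nu_j$, where $\|\nu_j\|\le4^{-\lfloor j/\tau\rfloor}$. Since $\|\nu_j(P_b-P)\|\le2\epsilon\|\nu_j\|$,
$$D_t(P_b)\le2\tau\eta+2\epsilon\sum_{j<t}4^{-\lfloor j/\tau\rfloor}\,2^{-\lfloor(t-1-j)/\tau\rfloor}.$$
We have $\lfloor j/\tau\rfloor+\lfloor(t-1-j)/\tau\rfloor\ge\lfloor t/\tau\rfloor-1$, so the sum is at most $4\tau\,2^{-\lfloor t/\tau\rfloor}$. ∎

Write $r=\log R(\theta,\theta')$ and $\psi(x)=\min\{1,e^x\}$.

**Lemma S.2.** *Let $\xi=\xi(\theta,\theta')$ be random variables with $|\mathbb E\xi|\le K/N$ and $\mathbb E|\xi|^3\le KN^{-3/2}$. Then, with a new constant $K$,*
$$|\mathbb E\psi(r+\xi)-\psi(r)|\le K\big(N^{-1}+\min\{N^{-1/2},\,N^{-3/2}r^{-2}\}\big).\tag{S.2}$$
*Under (T), the integral of the right side against $q(\cdot\mid\theta)$ is $O(1/N)$, uniformly in $\theta$.*

*Proof.* The function $\psi(x)+\max\{x,0\}$ has the $1$-Lipschitz derivative $\psi(x)$. The function $\max\{x,0\}$ is linear on each side of zero. Expanding the two separately gives
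$$\big|\psi(r+\xi)-\psi(r)-e^r\mathbf 1\{r<0\}\,\xi\big|\le\xi^2/2+|\xi|\mathbf 1\{|\xi|\ge|r|\}.$$
The last term is at most $\min\{|\xi|,|\xi|^3/r^2\}$. Taking expectations and using Jensen's inequality proves (S.2). Under (T), the integral of the minimum in (S.2) is
$$N^{-1/2}\int_0^1q\big(\{|r|<(Nu)^{-1/2}\}\mid\theta\big)\,du\le2H/N.\qquad∎$$

The hypotheses of Lemma S.2 hold in the following situation.

$(\ast)$ *The variable $\xi$ is a sum of at most $2n$ terms $\pm\log A$. Each $A$ is an average of at least $N/n$ independent variables with values in $[1/K,K]$, all but at most one of which have mean one.*

Indeed, $|\mathbb EA-1|=O(1/N)$ and $\mathbb E(A-1)^4=O(N^{-2})$. On $[1/K,K]$ we also have $|\log A|=O(|A-1|)$ and $\log A=A-1+O((A-1)^2)$.

### S.1.2 Proof of Proposition 1

Fix $\theta$ and put $v_i=\mu(\theta)u_i$. Then $\mathbb P(v_i\le x)=\mathbb E\min\{1,xW_\theta\}\le x$. Since $\min\{1,y\}\ge y-y^2/4$, this probability is at least $x/2$ for $x\le2/\kappa$.

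A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. Applying this to the number of $v_i\le x$ gives
$$\mathbb P(v_{(n)}>x)\le e^{-Nx/16},\qquad 4n/N\le x\le2/\kappa.\tag{S.3}$$

If the check fails, then $v_{(N)}\le1/2$ or $v_{(n)}>1/(2\ell)=16(n+\log N)/N$. By assumption, this last value lies in the range of (S.3). Hence $1-s(\theta)\le2^{-N}+e^{-n}/N\le1/N$.

The pair $(u_i,y_i)$ has joint density
$$p_\phi(y)\,w_\theta(y)\,\mathbf 1\{0<u\le1/w_\theta(y)\}=\mu(\theta)\,p_\theta(y)\,\mathbf 1\{0<u\le 1/w_\theta(y)\}.$$
Given all the keys, the $y_i$ are therefore independent, and $y_i$ has law $p_\theta$ conditioned on $\{w_\theta\le1/u_i\}$. This law is at distance $p_\theta(w_\theta>1/u_i)$ from $p_\theta$. Both the selected indices and the event of passing are functions of the keys. Consequently,
$$\|\nu_\theta-s(\theta)p_\theta^{\otimes n}\|\le\mathbb E\Big[\mathbf 1\{\text{pass}\}\min\big\{1,\ n\,p_\theta(w_\theta>1/u_{(n)})\big\}\Big].\tag{S.4}$$

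*Part 1.* Here $\ell\ge\Omega$. Every key is at most $1/\inf w_\theta$, so passing implies
$$u_{(n)}\le\frac1{\Omega\inf w_\theta}\le\frac1{\sup w_\theta}.$$
The right side of (S.4) is zero.

*Part 2.* The integrand in (S.4) vanishes unless $v_{(n)}>1/L$. Since $\kappa\le L$, (S.3) applies with $x=1/L$.

*Part 3.* We have
$$p_\theta(w_\theta>1/u)=\mathbb E\big[W_\theta\mathbf 1\{W_\theta>1/(\mu u)\}\big]\le\kappa_k(\mu u)^{k-1}.$$
Jensen's inequality under $p_\theta$ gives $\kappa_k\ge\kappa^{k-1}$. The minimum in (S.4) is thus at most $n\kappa_k\min\{v_{(n)},2/\kappa\}^{k-1}$.

Let $E$ be a standard exponential variable. By (S.3), $\min\{v_{(n)},2/\kappa\}$ is stochastically dominated by $\max\{4n,16E\}/N$, which is at most $(n/N)(4+16E)$. The claim follows with $c_k=\mathbb E(4+16E)^{k-1}$. ∎

### S.1.3 Proof of Theorem 1

Fix $\theta$ and $\theta'$. For a block $(y_1,\dots,y_m)$, put
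$$\Lambda=\frac1m\sum_{i}\frac{p_\theta(y_i)}{g(y_i)},\qquad\Lambda'=\frac1m\sum_{i}\frac{p_{\theta'}(y_i)}{g(y_i)}.$$
Let $\mathcal L$ and $\mathcal L'$ be the products of these quantities over the $n$ blocks. They are probability densities with respect to $G=g^{\otimes nm}$, and $\check R=R\,\mathcal L/\mathcal L'$.

*Step 1: exact auxiliary data.* Let $a^\circ$ be the mean of $\min\{1,\check R\}$ when $y_{11},\dots,y_{n1}$ are independent draws from $p_{\theta'}$. Permuting each block uniformly at random leaves $\check R$ unchanged and gives the array the law $\mathcal L'\,dG$. Hence
$$a^\circ=\int\min\{\mathcal L',R\mathcal L\}\,dG,\qquad Fa^\circ=\int\min\{F\mathcal L',F'\mathcal L\}\,dG.\tag{S.5}$$
Because $g$ is symmetric in $(\theta,\theta')$, so is $Fa^\circ$. The first formula also gives
$$(1-\|\mathcal LG-\mathcal L'G\|)\,a\le a^\circ\le a.\tag{S.6}$$

*Step 2: the noise in the ratio.* In this step expectations are under $g^{\otimes m}$. The variables $\Lambda_\pm=\Lambda\pm\Lambda'$ are averages of $m$ independent copies of $(p_\theta\pm p_{\theta'})/g$, with means $2$ and $0$ respectively. Since $g\ge p_\phi/2$ and $g\ge p_{\phi'}/2$,
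$$\int\frac{(p_\theta+p_{\theta'})^2}{g}\le8\kappa.$$

We also have $|p_\theta-p_{\theta'}|\le\Delta\,(p_\theta+p_{\theta'})$. This is trivial if $\Delta=1$. Otherwise $\log(p_{\theta'}/p_\theta)$ has oscillation $\Delta$, with nonpositive infimum and nonnegative supremum. Its absolute value is then at most $\Delta$, which gives the inequality.

It follows that $|\Lambda_-|\le\Delta\Lambda_+$ and $\mathbb E\Lambda_-^2\le8\kappa\Delta^2/m$. Chebyshev's inequality gives $\mathbb P(\Lambda_+<1)\le8\kappa/m$. Therefore
$$\mathcal H^2:=\mathbb E\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\mathbb E\frac{\Lambda_-^2}{\Lambda_+}\le\mathbb E\Lambda_-^2+\Delta^2\,\mathbb P(\Lambda_+<1)\le\frac{16\kappa\Delta^2}m.$$
The Hellinger affinity of $\mathcal LG$ and $\mathcal L'G$ is $(1-\mathcal H^2/2)^n$, so
$$\|\mathcal LG-\mathcal L'G\|\le\{1-(1-\mathcal H^2/2)^{2n}\}^{1/2}\le\sqrt n\,\mathcal H\le4n\Delta\sqrt{\kappa/N}.\tag{S.7}$$

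*Step 3: the actual algorithm.* The acceptance probability $\check a$ equals $s(\theta)$ times the integral of a $[0,1]$-valued function against $\nu_{\theta'}$. The integral of the same function against $p_{\theta'}^{\otimes n}$ is $a^\circ$. Thus
$$|\check a-s(\theta)s(\theta')\,a^\circ|\le\zeta_N.\tag{S.8}$$
The quantity $s(\theta)s(\theta')Fa^\circ$ is symmetric, so
$$|F\check a(\theta,\theta')-F'\check a(\theta',\theta)|\le\zeta_N(F+F').$$

In part 1 we have $\zeta_N=0$ by Proposition 1, and this is detailed balance. Inequality (3.2) follows from (S.6)–(S.8) and $s(\theta)s(\theta')\ge1-2/N$.

In general, the same inequalities give $|\check a-a|\le4n\Delta\sqrt{\kappa/N}+2/N+\zeta_N$. Part 2 is then Lemma S.1 with $\epsilon=\epsilon_N$ and $\eta=\zeta_N$, combined with Proposition 1. ∎

### S.1.4 Proof of Corollary 1

Under (B), $\zeta_N=0$ for large $N$, and $\epsilon_N=O(N^{-1/2})$. Since $2^{-\lfloor t/\tau\rfloor}\le2\rho^t$, Theorem 1 gives the first claim.

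Under (B), the ratios $p_\theta/g$ and $p_{\theta'}/g$ are uniformly bounded above and away from zero. With exact auxiliary data, $\xi=\log(\mathcal L/\mathcal L')$ therefore satisfies $(\ast)$, and $a^\circ=\mathbb E\psi(r+\xi)$. If (T) holds, Lemma S.2 and $|\check a-a^\circ|\le2/N$ give $\sup_\theta\int|\check a-a|\,q=O(1/N)$. Apply Lemma S.1 with this value of $\epsilon$ and $\eta=0$. ∎

### S.1.5 Proof of Proposition 2

The parameter has dimension $d=p(p+1)/2\ge3$. The Hessian of $\log z$ is the covariance matrix of affinely independent statistics, so it is continuous and positive definite on the box. Hence $\mathcal U=-\log\pi$ is strongly convex, with some modulus $c>0$.

Let $V(t)$ be the volume of $\{\mathcal U\le\inf\mathcal U+t\}$. Strong convexity at midpoints shows that this set has diameter at most $\sqrt{8t/c}$. Thus $V(t)\le\min\{C_1t^{d/2},\mathrm{vol}(\Theta)\}\le C_2t$ for $t\ge0$, and $V(t)=0$ for $t\le0$.

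By the Brunn–Minkowski inequality, $V^{1/d}$ is concave on $(0,\infty)$. It is nonnegative, so $V(t)/t^d$ is nonincreasing. For $0<t_1<t_2$,
$$V(t_2)-V(t_1)\le V(t_2)\{1-(t_1/t_2)^d\}\le dC_2(t_2-t_1).$$
So $V$ is Lipschitz on $\mathbb R$. For symmetric $q$ we have $\log R=\mathcal U(\theta)-\mathcal U(\theta')$, and (T) holds with $H=2dC_2\sup q$. ∎

### S.1.6 Proof of Theorem 2

Set
$$x=\frac{54\tau_0N}{n},\qquad\alpha=\min\Big\{\frac1{2(2x)^k},\ \frac1{4nx}\Big\}.$$
Take $p=2$ and $\Theta=\{\theta^0,\theta^1\}$, with $\theta^0_{12}=0$ and $\exp(2\theta^1_{12})=1+x$. Then $w_{\theta^0}=1$ and $w_{\theta^1}(y)=1+xy_1y_2$. Let the prior and the proposal be uniform on $\Theta$, and let every observation equal $(0,0)$.

In problem $i\in\{1,2\}$, choose $\phi$ so that $y_1\sim\mathrm{Bernoulli}(2i\alpha)$ and $y_2\sim\mathrm{Bernoulli}(1/2)$. Then $\mu(\theta^0)=1$ and $\mu(\theta^1)=1+i\alpha x$. Moreover,
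$$\kappa_k\le1+2\alpha(2x)^k\le2,\qquad\Omega=1+x\le55\tau_0N/n.$$
Since $2\alpha x\le1/(2n)$, we have $1\le\mu(\theta^1)^n\le2$. Hence $P(\theta^0,\{\theta^1\})\in[1/4,1/2]$ and $P(\theta^1,\{\theta^1\})=1/2$, so $\tau=1$.

The posterior mass of $\theta^1$ is $h(i\alpha x)$, where $h(t)=\{1+(1+t)^n\}^{-1}$. On $[0,1/(2n)]$ we have $-h'\ge n/9$. The two posteriors are therefore at least $n\alpha x/9$ apart.

The two independence models are at distance $2\alpha$. Corresponding rows of the sampler's two kernels are thus within $2N\alpha$. Letting $t\to\infty$ in (S.1) shows that its two invariant laws are within $3\tau_0N\alpha=n\alpha x/18$. By the triangle inequality, the bias on one of the problems is at least
$$\frac{n\alpha x}{36}=\frac1{36}\min\Big\{2^{-k-1}\,54^{1-k}\,n^k(\tau_0N)^{1-k},\ \frac14\Big\}.\qquad∎$$

### S.1.7 Proof of Theorem 3

Write $\Phi=F\hat a(\theta,\theta')$ and $\Phi'=F'\hat a(\theta',\theta)$. Exchanging $\theta$ and $\theta'$ replaces the law of $\xi$ by that of $-\xi$. Thus $\Phi-\Phi'=\mathbb EX$, where
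$$X=\min\{F,F'e^\xi\}-\min\{F',Fe^{-\xi}\}=\min\{F,F'e^\xi\}\,(1-e^{-\xi}).$$
The factor $\min\{F,F'e^\xi\}$ lies between $F_\wedge$ and $F_\wedge e^\xi$. For either sign of $\xi$, it follows that
$$F_\wedge(1-e^{-\xi})\le X\le F_\wedge(e^\xi-1).\tag{S.9}$$

*Part 1.* Let $Z=n(A_\theta-1)$, $Z'=n(A_{\theta'}-1)$ and $Q=Z^2+Z'^2$. Then $\mathbb E(Z-Z')=0$ and $\mathbb EQ\le2\delta_N^2$.

Suppose $Q\le1/4$. The inequality $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$ gives $|\xi-(Z-Z')|\le Q$, and so $|\xi|\le2\sqrt Q\le1$. By (S.9), $|X-F_\wedge\xi|\le F_\wedge\xi^2$. Hence $|X-F_\wedge(Z-Z')|\le5QF_\wedge$.

Suppose instead $Q>1/4$. Then $|X|\le\max\{F,F'\}\le4Q\max\{F,F'\}$, and $|Z-Z'|\le\sqrt{2Q}\le4Q$.

In both cases $|X-F_\wedge(Z-Z')|\le4Q(F+F')$. Taking expectations,
$$|\Phi-\Phi'|\le8\delta_N^2(F+F').$$
Since $\psi$ is $1$-Lipschitz, we also have $|\hat a-a|\le\mathbb E\min\{1,|\xi|\}\le2\,\mathbb E\sqrt Q\le3\delta_N$. Apply Lemma S.1 with $\epsilon=3\delta_N$ and $\eta=8\delta_N^2$.

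*Part 2: the invariant law.* Write $\beta=\beta_N\le1/4$. Taking expectations in (S.9) gives $|\Phi-\Phi'|\le\beta F_\wedge$. By Jensen's inequality,
$$\mathbb E\min\{1,e^\xi\}\ge\frac1{\mathbb E\max\{1,e^{-\xi}\}}\ge\frac1{2+\beta}\ge\frac49.$$
Thus $\hat a\ge\frac49a$ and $\Phi\ge\frac49F_\wedge$.

The bound on $\Phi-\Phi'$ implies $\pi\hat P_N\le(1+\beta)\pi$, so $\hat P_N$ is a bounded operator on $L^2(\pi)$. Let $\hat P_N^*$ be its adjoint. Then $h_t=\exp\{t(\hat P_N^*-I)\}1$ is a probability density with respect to $\pi$. Abbreviate $h=h_t(\theta)$ and $h'=h_t(\theta')$, and put
$$V_t=\mathrm{var}_\pi(h_t),\qquad I_t=\iint F_\wedge(h'-h)^2\ge2\gamma V_t.$$
Differentiating and using the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac{dV_t}{dt}&=2\iint\Phi\,h\,(h'-h)\\&=\frac12\iint(\Phi-\Phi')(h'^2-h^2)-\iint\Phi\,(h'-h)^2\\&\le\sqrt{I_t}\Big(\beta\sqrt{1+V_t}-\tfrac49\sqrt{I_t}\Big).\end{aligned}$$
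Whenever $V_t\ge4\beta^2/\gamma$, the assumption $\beta^2\le\gamma/16$ gives
$$\beta^2(1+V_t)\le\tfrac5{16}\gamma V_t\le\tfrac{32}{81}\gamma V_t\le(\tfrac49)^2I_t,$$
so the derivative is nonpositive. As $V_0=0$, we conclude that $V_t\le4\beta^2/\gamma$ for all $t$.

The averages $\bar h_t=t^{-1}\int_0^th_u\,du$ therefore have a weak limit point $\bar h$ in $L^2(\pi)$. It is a probability density with variance at most $4\beta^2/\gamma$. Since $(\hat P_N^*-I)\bar h_t=(h_t-1)/t\to0$, the law $\hat\pi_N=\bar h\pi$ is invariant. It satisfies
$$\|\hat\pi_N-\pi\|\le\tfrac12\,\mathrm{var}_\pi(\bar h)^{1/2}\le\beta/\sqrt\gamma.$$
Finally, $(I+\hat P_N)/2\ge\frac29P$ as kernels. If $\tau<\infty$, the $\tau$-th power of the left side has Dobrushin coefficient less than one, which gives uniqueness.

*Part 2: the bound on $\beta_N$.* Let $A=A_\theta\in[1/\Omega,\Omega]$, $Z=n(A-1)$ and $j=\pm n$. On $\{A\ge1/2\}$ we use Taylor's theorem with $A^{-2}\le4$ and $|\log A|\le2|A-1|$. On the complement we use $A\ge1/\Omega$. This gives
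$$A^j-1-j(A-1)\le4Z^2e^{2|Z|}+(\Omega^n+n)\mathbf 1\{A<1/2\}.$$

Since $N\ge3n\Omega$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm3Z}\le\exp(9n^2\kappa/N)$. We also have $Z^2e^{2|Z|}\le C(\cosh3Z-1)$ and $n^2\kappa\le N$. The first term thus has mean at most $Cn^2\kappa/N$.

Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathbb P(A<1/2)\le e^{-N/(8\kappa)}$. As $N\ge16n\kappa\log\Omega$, the second term has mean at most $(1+n)e^{-N/(16\kappa)}\le32n\kappa/N$.

Hence $\mathbb EA^{\pm n}\le1+Cn^2\kappa/N$. The claim follows from $\mathbb Ee^\xi=\mathbb EA_\theta^n\,\mathbb EA_{\theta'}^{-n}$.

*Part 3.* Under (B), $\xi$ satisfies $(\ast)$. Combine Lemma S.2 with (S.1). ∎

### S.1.8 Proof of Proposition 3

Let $h=\chi(\log\pi)$, with $\chi$ bounded, nondecreasing and Lipschitz. Invariance of $\hat\pi_N$ for $\hat P_N$, and of $\pi$ for $P$, gives
$$(\pi-\hat\pi_N)(\hat P_Nh-h)=\iint F\,(\hat a-a)\{h(\theta')-h(\theta)\}.\tag{S.10}$$
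Here $r=\log\pi(\theta')-\log\pi(\theta)$. By (S.2), $N|\hat a-a|\le K(1+1/|r|)$. Also $|h(\theta')-h(\theta)|\le K\min\{1,|r|\}$. Dominated convergence therefore applies to $N$ times the right side of (S.10).

Fix a pair with $r\ne0$. The variable $\xi$ is bounded, and $\mathbb P(|\xi|>|r|)=O(N^{-3/2})$. If $r>0$, then $N(\hat a-a)\to0$. If $r<0$, then $\hat a-a=e^r(\mathbb Ee^\xi-1)+O(N^{-3/2})$. Taylor expansion gives
$$N(\mathbb Ee^\xi-1)\to\omega(\theta,\theta'):=\frac{n(n-1)}2\mathrm{var}(W_\theta)+\frac{n(n+1)}2\mathrm{var}(W_{\theta'}).$$
This limit is positive unless $\theta'$ is diagonal. Thus $N$ times (S.10) tends to $-J$, where
$$J=\iint\pi(\theta')\,q(\theta\mid\theta')\,\omega(\theta,\theta')\,\{h(\theta)-h(\theta')\}_+\,d\theta\,d\theta'.$$
Since $\hat P_Nh\to Ph$ uniformly, we obtain, for $h$ not almost everywhere constant,
$$\liminf_{N\to\infty}N\|\hat\pi_N-\pi\|\ge\frac{J}{2\|Ph-h\|_\infty}.\tag{S.11}$$

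*Part 1.* Take $\chi=\arctan$. If $J=0$, then $h(\theta)=h(\theta')$ for $F_\wedge$-almost every pair. Since $\gamma>0$, this forces $h$, and hence $\pi$, to be constant. So $J>0$.

*Part 2.* Choose a smooth $\chi\ge0$ so that $h$ is nonconstant and vanishes near the boundary, and extend $h$ by zero. Let $U$ be uniform on the unit ball. For small $s$,
$$Ph(\theta)-h(\theta)=\mathbb E\big[a(\theta,\theta+sU)\{h(\theta+sU)-h(\theta)\}\big].$$
Wherever the difference in braces is nonzero, both points lie in the box and $a=1-O(s)$. Since $h$ is $C^2$ and $\mathbb EU=0$, we get $\|Ph-h\|_\infty=O(s^2)$. Fatou's lemma gives
$$\liminf_{s\to0}\frac Js\ge\frac{n(n+1)}2\int\pi(\theta')\,\mathrm{var}(W_{\theta'})\,\mathbb E\{\nabla h(\theta')\cdot U\}_+\,d\theta'>0.$$
The right side of (S.11) is therefore at least a constant multiple of $1/s$.

We now use Theorem 1.1 of Diaconis et al. (2011). For a density bounded above and away from zero on a bounded connected Lipschitz domain, the Metropolis chain with ball proposals of small radius $s$ is uniformly ergodic, and its spectral gap lies between two positive multiples of $s^2$. Hence $1/s$ is at least a constant multiple of $1/\sqrt{\gamma_s}$, which completes the proof. ∎
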